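# Divergence of the Restricted Additive Schwarz Solution of the Discrete Closest Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the continuous level, the parallel Schwarz method for the positive Helmholtz equation converges on closed curves. We show that this can fail for the discrete closest point method, however fine the grid. We consider algebraic restricted additive Schwarz (RAS) with two subdomains, second order differences and cubic interpolation. For every smooth closed curve in $\mathbb R^3$ and every number $N$ of overlap layers, there is an open set of orientations in which moving four nodes across a plane cut makes RAS diverge. This happens for all small mesh spacings and for a proportion at least $\min\{1/3,2/(3N)\}$ of grid positions. For the unit circle in $\mathbb R^d$, $d\ge9$, divergence can occur even with exactly normal cuts. For the four-node partition of a curve that is straight and axis-parallel near the cuts, the order $1/N$ is sharp. If the overlap width is fixed in that setting, every number above the continuous spectral radius is a limit of discrete spectral radii. The discretization itself converges in all these cases.

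## 1 Introduction

Our model problem is the positive Helmholtz equation
$$(c-\Delta_{\mathcal S})u=f,\qquad c>0, \tag{1}$$
on a smooth closed curve $\mathcal S\subset\mathbb R^d$. An equation of this kind is solved at each step of an implicit scheme for diffusion on $\mathcal S$. The closest point method (CPM) [17, 12] discretizes (1) on a Cartesian grid in a tube around $\mathcal S$. May, Haynes and Ruuth [13, 14] solve the resulting nonsymmetric system by restricted additive Schwarz (RAS) [5]. They split the tube with a graph partitioner and create the overlap by adding layers of nodes.

The underlying parallel Schwarz (PS) iteration is well understood at the continuous level. Equal subdomains on the circle are treated in [15] and the sphere in [11]. Qin [16] proves geometric convergence on compact manifolds. The closest work to ours is that of Yazdani, Haynes and Ruuth [21]; see also [22] for optimized variants. They prove convergence for two unequal subdomains on any closed curve and find the iteration matrix $\mathbf M_{\rm PS}$. They pass from the CPM to the continuous problem by consistency, and conclude that their results hold for any convergent discretization as the mesh spacing $h$ tends to zero.

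At the discrete level, RAS converges for M-matrices [8]. This covers the modified CPM of Chen and Macdonald [7] on plane curves. Buchholz and Dörner [4] analyze a discrete PS iteration for conforming finite elements. Neither theory applies to the standard CPM matrix. Divergence is known in settings where the continuous iteration already diverges [3, 20], but we know of no earlier example for RAS-CPM.

We show that the continuous theory of [21] does not extend to the discrete iteration in general. Our results concern two subdomains, cubic interpolation, and local matrices obtained by restricting the global matrix.

- For any fixed number $N$ of layers, RAS-CPM diverges on every suitably rotated closed curve in $\mathbb R^3$, for a partition that differs from plane cuts by four nodes. This holds for all small $h$ and a fixed positive proportion of grid positions (Corollary 1).
- On the unit circle in $\mathbb R^d$, $d\ge9$, it can diverge even when each subdomain consists exactly of the nodes whose closest points lie in an arc (Corollary 2).
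- If a curve in $\mathbb R^3$ is straight and axis-parallel near the cuts, the four-node partition fails for a proportion of grid positions of exact order $1/N$ (Theorem 3). With a fixed overlap width, its spectral radius can tend to any number above $\rho(\mathbf M_{\rm PS})$ (Theorem 4).

The cause is that some interpolation weights are negative, so part of a cross-section of the tube can carry total weight greater than one. An algebraic Dirichlet condition there acts as a Robin condition, whose coefficient can have either sign. Optimized RAS [19] produces Robin conditions deliberately by changing the local matrices. Here they arise from the shape of the subdomain alone.

Section 2 sets up the CPM and proves the estimates we need. Section 3 reduces RAS-CPM to a $4\times4$ matrix and proves divergence. Section 4 studies the effect of the overlap, and Section 5 concludes.

## 2 The Closest Point Method

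Let $\mathcal S\subset\mathbb R^d$, $d\ge2$, be a smooth embedded closed curve of length $L$, with arclength parameterization $\gamma$. Write $s(x)$ for the parameter of the point of $\mathcal S$ closest to $x$. The grid is a translate of $h\mathbb Z^d$. The set $\Sigma$ of active nodes consists of the nodes within the usual distance $\sqrt{4d+5}\,h$ of $\mathcal S$.

Tensor product cubic interpolation has the kernel $\Phi(x)=\prod_i\phi(x_i)$, where $\phi$ is even, vanishes outside $[-2,2]$, and satisfies
$$\phi(x)=\tfrac12(1-x^2)(2-x)\ \text{ on }[0,1],\qquad \phi(x)=\tfrac16(1-x)(2-x)(3-x)\ \text{ on }[1,2].$$
For $U$ on $\Sigma$ and $v$ on $\mathcal S$, put
$$(EU)(s)=\sum_{x\in\Sigma}\Phi\Big(\frac{\gamma(s)-x}{h}\Big)U(x),\qquad (Bv)(x)=\frac1{2d}\sum_{x'}v(s(x')),$$
where $x'$ runs over the $2d$ grid neighbours of $x$. The stabilized CPM of [12, 14, 21] is $AU=F$, with $F(x)=f(s(x))$ and
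$$A=\Big(c+\frac{2d}{h^2}\Big)(I-\mu BE),\qquad \mu=\frac{2d}{2d+ch^2}. \tag{2}$$

Let $T=EB$. The value $Tv(s)$ involves only values of $v$ within $O(h)$ of $s$, so $T$ also acts on nonperiodic functions of $s$. On $\mathcal S$, the Laplacian of $y(s(x))$ equals $y''$. Taylor expansion therefore gives
$$y-\mu Ty=\frac{\mu h^2}{2d}(cy-y'')+O(h^4\|y\|_{C^4}). \tag{3}$$

Throughout, $h$ is sufficiently small and $k=\sqrt c$. Constants do not depend on $h$ or on the grid position. They are also uniform when $\mathcal S$ ranges over a compact smooth family of embedded curves.

We first study the scheme on a straight line.

**Lemma 1.** *Let $T_0$ be the operator $T$ for the grid $\mathbb Z^d$ and a line $\gamma(s)=x_0+s\mathbf e$, $|\mathbf e|=1$. If $v$ is continuous, $|v(s)|\le C(1+s^2)$ and $T_0v=v$, then $v$ is affine.*

*Proof.* **Step 1: the frequency operator.** If $\beta_3$ is the centred cubic B-spline, then $\phi=\beta_3-\beta_3''/6$ (cf. [2]). Hence
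$$\hat\phi(\zeta)=\Big(1+\frac{\zeta^2}6\Big)\Big(\frac{\sin(\zeta/2)}{\zeta/2}\Big)^4\ge0,$$
and $\hat\phi$ and all its derivatives are $O((1+\zeta^2)^{-1})$. For $\nu\in\mathbb Z^d$ set
$$a_\nu(\zeta)=\hat\Phi(\zeta\mathbf e+2\pi\nu),\qquad \zeta_\nu=\zeta+2\pi\nu\cdot\mathbf e,\qquad b(\zeta)=\frac1d\sum_i\cos(\zeta\mathbf e_i).$$
Let $\psi_s(\zeta)=e^{is\zeta}$. Poisson summation gives $\sum_\nu a_\nu=1$ and $(T_0e^{i\zeta\,\cdot})(s)=(Q\psi_s)(\zeta)$, where
$$(Q\psi)(\zeta)=b(\zeta)\sum_\nu e^{2\pi i\nu\cdot x_0}a_\nu(\zeta)\psi(\zeta_\nu).$$

The function $q=1-ba_0$ is positive for $\zeta\ne0$, tends to $1$ at infinity, and equals $\zeta^2/(2d)+O(\zeta^4)$ near $0$. For $\nu\ne0$, $a_\nu$ vanishes to fourth order at $0$. Thus $I-Q=q(I-K)$, where
$$(K\psi)(\zeta)=\sum_{\nu\ne0}p_\nu(\zeta)\psi(\zeta_\nu),\qquad p_\nu=e^{2\pi i\nu\cdot x_0}\,ba_\nu/q.$$
The $p_\nu$ are smooth. For each $l$, the series $\sum_\nu|p_\nu^{(l)}|$ converges locally uniformly and is bounded on $\mathbb R$.

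**Step 2: inverting $I-K$.** Put $r=\sum_{\nu\ne0}|p_\nu|$. Then $r(0)=0$, and elsewhere
$$r=\frac{|b|(1-a_0)}{1-ba_0}\le|b|\le1.$$
For $0<|\zeta|<2\pi$ we have $a_0>0$ and $b<1$, so $r<1$. Hence $r\le r_0<1$ on $[-3\pi/2,3\pi/2]$.

We claim that $\sum_{\nu\ne0}|p_\nu(\zeta)|\,r(\zeta_\nu)$ is at most a constant less than one. Choose $\epsilon\in(0,1/2)$ so that $|b(\zeta)|>1-\epsilon$ forces $\zeta\mathbf e$ to lie within $\pi/2$ of $\pi\mathbb Z^d$. The claim is clear if $|b(\zeta)|\le1-\epsilon$ or $|\zeta|\le3\pi/2$.

Otherwise choose $\nu$ so that $\zeta\mathbf e+2\pi\nu$ lies within $\pi/2$ of $\pi\mathbf n$, with $\mathbf n\in\{0,\pm1\}^d$. The signs of the nonzero entries of $\mathbf n$ are free. Choosing them one at a time, we can arrange $|\mathbf n\cdot\mathbf e|\le1$. Then $|\zeta_\nu|\le3\pi/2$, so $\nu\ne0$ and $r(\zeta_\nu)\le r_0$. Moreover
$$|p_\nu(\zeta)|\ge\tfrac14\min_{[-3\pi/2,3\pi/2]^d}\hat\Phi>0.$$
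This proves the claim, so $\|K^2\|<1$ in the maximum norm.

By Leibniz' rule, the $l$th derivative of $K^n\psi$ is a sum of $(n+1)^l$ terms. Each applies $n$ operators to a derivative of $\psi$. At most $l$ of these operators differ from $K$, and those are bounded. Therefore $\sum_nK^n$ converges in every $C^l$ norm. So $I-K$ is invertible on the space $C_b^\infty$ of smooth functions that are bounded together with each derivative.

**Step 3: duality.** Since $v=T_0v$, the function $v$ is locally Lipschitz and $|v'|\le C(1+s^2)$. Thus $g=v/(1+s^2)^2$ lies in $H^1(\mathbb R)$, and $\hat g\in L^1$. Define
$$\mathcal L\psi=\frac1{2\pi}\int\hat g(\zeta)\,(1-\partial_\zeta^2)^2\psi(\zeta)\,d\zeta,\qquad\text{so that }\mathcal L\psi_s=v(s).$$
Because $T_0v(s)$ is a finite combination of point values, $\mathcal LQ\psi_s=T_0v(s)=v(s)$. So $\mathcal L(I-Q)$ vanishes on trigonometric polynomials, and hence on smooth periodic functions of any period.

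This functional is continuous under bounded pointwise convergence of $\psi$ and its first four derivatives. Cutting off and periodizing shows that it vanishes on all of $C_b^\infty$.

Finally, $\psi=\psi_s-(1-s)\psi_0-s\psi_1$ has a double zero at $0$, so $\psi/q\in C_b^\infty$. By Step 2, $\psi\in(I-Q)C_b^\infty$. Hence $\mathcal L\psi=0$, that is, $v(s)=(1-s)v(0)+sv(1)$. ∎

We transfer this to curves by a compactness argument in the manner of [1, 18]. Let $\mathcal Y=\operatorname{span}\{e^{ks},e^{-ks}\}$, and let $Dv(s)$ be the distance from $v$ to $\mathcal Y$ in the maximum norm on $[s-h,s+h]$.

**Lemma 2.** *There are $R,C_0\ge1$ such that, for every continuous $v$ and every $s$,*
$$Dv(s)\le\tfrac12\|Dv\|_s+C_0\|v-\mu Tv\|_s+C_0h^3\|v\|_s,$$
*where $\|\cdot\|_s$ is the maximum norm on $[s-Rh,s+Rh]$.*

*Proof.* Let $y\in\mathcal Y$ be a best approximation to $v$ on $[s-h,s+h]$. Then $|y(s)|+|y'(s)|\le Ch^{-1}\|v\|_s$, so (3) gives $\|y-\mu Ty\|_s\le Ch^3\|v\|_s$. After subtracting $y$, it suffices to prove the inequality without its last term when $y=0$.

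Suppose that this fails with $R=C_0=n$ for some $v_n$, $s_n$ and $h_n\le n^{-2}$, for every $n$. Normalize $Dv_n(s_n)=1$ and put $z_n(\sigma)=v_n(s_n+h_n\sigma)$. Then $|z_n|\le1$ on $[-1,1]$. For $|\sigma|\le n$ we have $Dv_n\le2$ and $|v_n-\mu Tv_n|\le1/n$ at $s_n+h_n\sigma$. The bound on $Dv_n$ gives
$$|z_n(\sigma+1)-2\cosh(kh_n)z_n(\sigma)+z_n(\sigma-1)|\le C,$$
so $|z_n(\sigma)|\le C(1+\sigma^2)$ for $|\sigma|\le n$.

The rescaled functions $\mu Tv_n$ are uniformly Lipschitz on bounded sets. Along a subsequence, $z_n$ therefore converges locally uniformly to some $z$, and the rescaled curves converge, modulo grid translations, to a line. The limit satisfies $z=T_0z$, so it is affine by Lemma 1. Every affine function is a limit of rescaled elements of $\mathcal Y$. Hence $Dv_n(s_n)\to0$, a contradiction. ∎

We record two tools for using Lemma 2. First, let $\bar v=\eta*v$, where $\eta$ is a fixed even mollifier rescaled to $[-h,h]$ and normalized by $\int\eta(s)\cosh(ks)\,ds=1$. Then $\bar y=y$ for $y\in\mathcal Y$. Writing $\partial v(s)=(v(s+h)-v(s-h))/(2h)$, we obtain pointwise
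$$|\bar v-v|+h\Big|\frac{\sinh kh}{kh}\bar v'-\partial v\Big|+h^2|\bar v''-c\bar v|\le C\,Dv. \tag{4}$$

Second, suppose that $v=\mu Tv$ on $[a,b]$, and that $Dv\le\beta$ at the points of $[a,b]$ within $Rh$ of an endpoint. Let $V=\max_{[a,b]}|v|$ and $\operatorname{dist}(s)=\min\{s-a,b-s\}$. Then
$$Dv(s)\le2^{1-\operatorname{dist}(s)/(Rh)}\beta+2C_0h^3V\qquad\text{on }[a,b]. \tag{5}$$
Indeed, the left side minus the right side is nonpositive near the endpoints. Elsewhere, by Lemma 2, it is at most half its supremum.

**Lemma 3.** *(a) The matrix $A$ is invertible. For smooth $f$, the solution of $AU=F$ satisfies $\|EU-u\|_\infty=O(h^2)$.*

*(b) If $v=\mu Tv$ on $[a,b]$, $b-a\le L$, and $|v|\le\beta$ within $(R+1)h$ of $a$ and $b$, then $|v|\le C\beta$ on $[a,b]$.*

*Proof.* (a) For periodic $v$, Lemma 2 gives $\|Dv\|_\infty\le C\|v-\mu Tv\|_\infty+Ch^3\|v\|_\infty$. The maximum principle gives $c\|\bar v\|_\infty\le\|\bar v''-c\bar v\|_\infty$. With (4), these yield
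$$\|v\|_\infty\le Ch^{-2}\|v-\mu Tv\|_\infty.$$
If $AU=0$, we apply this to $v=EU$ and find $U=\mu Bv=0$. If $AU=F$, we apply it to $EU-u$, whose residual is $O(h^4)$ by (2) and (3).

(b) The Dirichlet Green's function of $c-d^2/ds^2$ on $[a,b]$, with source at $s$, is at most $\operatorname{dist}(s)$. By (4) and (5),
$$V\le C\beta+Ch^3V+Ch^{-2}\int_a^b\operatorname{dist}(s)\,Dv(s)\,ds\le C\beta+ChV.\qquad∎$$

## 3 The RAS-CPM Divergence Analysis

Let $\tilde\Sigma_1,\tilde\Sigma_2$ partition $\Sigma$, and let $\Sigma_j\supset\tilde\Sigma_j$ be the overlapping subdomains. Write $R_j$ for restriction to $\Sigma_j$ and $\chi_j$ for multiplication by the indicator of $\tilde\Sigma_j$. Algebraic RAS [14, (2.7)–(2.8)] multiplies the error at each step by
$$M=\chi_1\Pi_1+\chi_2\Pi_2,\qquad \Pi_j=I-R_j^TA_j^{-1}R_jA,\qquad A_j=R_jAR_j^T. \tag{6}$$
Thus $\Pi_jU=U$ off $\Sigma_j$, $A\Pi_jU=0$ on $\Sigma_j$, and $\Pi_j\chi_j=0$.

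The points $s=0$ and $s=\ell$, called cut 1 and cut 2, divide $\mathcal S$ into arcs $\tilde{\mathcal S}_1=[0,\ell]$ and $\tilde{\mathcal S}_2=[\ell,L]$, of lengths $\tilde\ell_1$ and $\tilde\ell_2$. We assume that the tangent at each cut is parallel, or in Theorem 2 nearly parallel, to a coordinate axis. The two axes may differ.

A *column* is the set of active nodes near a cut that lie in one grid hyperplane orthogonal to its axis. Column $0$ is the one nearest the cut. When discussing subdomain $j$, we number the columns increasingly in the direction leaving $\tilde{\mathcal S}_j$. Let $P$ be the point near the cut where $\mathcal S$ crosses the hyperplane of column $0$. The *weight* of a node $x$ is
$$w(x)=\prod_i\phi\big((P_i-x_i)/h\big),$$
the product being over the $d-1$ transverse coordinates.

Let $\Sigma_j^\circ$ be the part of the tube around $\tilde{\mathcal S}_j$ that lies strictly between the two columns $0$. A *decomposition with $N\ge1$ layers* is one in which $\tilde\Sigma_j\supset\Sigma_j^\circ$ and $\Sigma_j$ consists of $\Sigma_j^\circ$, the columns $0,\dots,N-1$ at each cut, and a subset of column $N$ at each cut. We write $W_{ji}$ for the total weight of that subset at cut $i$.

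We begin with curves that satisfy the following hypothesis.

**(H)** $\mathcal S$ is straight and axis-parallel within arclength $\delta_0$ of each cut, where $2\delta_0<\min\{\tilde\ell_1,\tilde\ell_2\}$, and $2Nh\le\delta_0$.

Under (H), the nodes of column $m$ share a closest point, at which $v=EU$ takes the value $v_m=\sum w(x)U(x)$, summed over the column. The equation $AU=0$ at a node $x$ of this column reads
$$(2d+ch^2)\,U(x)=v_{m-1}+(2d-2)v_m+v_{m+1}. \tag{7}$$
If it holds on the whole column, then $U=v_m$ there and
$$v_{m-1}-2\cosh(\omega)\,v_m+v_{m+1}=0,\qquad 2\cosh\omega=2+ch^2,\quad\omega>0. \tag{8}$$
We write $\partial v_m=(v_{m+1}-v_{m-1})/(2h)$.

**Lemma 4.** *Assume (H). For each $g\in\mathbb R^2$, exactly one function on $\Sigma_j^\circ$ and the columns $0$ equals $g_i$ on column $0$ of cut $i$ and satisfies $AU=0$ on $\Sigma_j^\circ$. If it is continued by (8), the two values $\partial v_0$ form the vector $\Lambda_jg$, where*
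$$\Lambda_j=\Lambda_j^0+O(h),\qquad \Lambda_j^0=\frac{k}{\sinh k\tilde\ell_j}\begin{pmatrix}\cosh k\tilde\ell_j&-1\\-1&\cosh k\tilde\ell_j\end{pmatrix}.$$

*Proof.* Continue a solution by (8) through at least $R+4$ further columns, keeping it constant on each. Then $v=EU$ satisfies $v=\mu Tv$ on the arc $[a,b]$ between the columns $0$. Let $V=\max_{[a,b]}|v|$.

Near each endpoint, $v$ is the cubic interpolant of a combination of $e^{\pm\omega s/h}$ whose first four derivatives are $O(V/h)$. Since $\omega^2/h^2=c+O(h^2)$, we have $Dv\le Ch^3V$ there. By (5), such a bound holds on all of $[a,b]$.

By (4), $\bar v''-c\bar v=O(hV)$ and $\bar v=v+O(h^3V)$. Hence $V\le\|g\|_\infty+ChV$, so $V\le2\|g\|_\infty$. As $U=\mu Bv$ on $\Sigma_j^\circ$, this gives uniqueness, and existence follows because the system is square.

Finally, $b-a=\tilde\ell_j+O(h)$, and $\Lambda_j^0$ is the Dirichlet-to-Neumann matrix of $c-d^2/ds^2$ on $\tilde{\mathcal S}_j$. So the outward derivatives of $\bar v$ are $\Lambda_j^0g+O(h\|g\|_\infty)$, and (4) gives the same for $\partial v_0$. ∎

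Put $k_h=\sinh(\omega)/h$ and $t=\tanh(N\omega)/k_h$. To a subdomain end of weight $W$ we attach the numbers
$$\xi=\frac{hW}{2d-(2d-1)W+ch^2(1-W/2)},\qquad \tau=\frac{t+\xi}{1+k_h^2t\xi}, \tag{9}$$
taken in $\mathbb R\cup\{\infty\}$. Let $\tau_{ji}$ correspond to $W_{ji}$, and let $\Theta_j=\operatorname{diag}(\tau_{j1},\tau_{j2})$. The next theorem identifies RAS-CPM with a Robin iteration of the type introduced by Lions [10].

**Theorem 1.** *Assume (H). Suppose that the $\tau_{ji}$ are finite and that both matrices $I+\Theta_j\Lambda_j$ are invertible. Then $A_1$ and $A_2$ are invertible, and the nonzero eigenvalues of $M$, with multiplicities, are those of*
$$\mathbf M=\begin{pmatrix}0&(I+\Theta_1\Lambda_1)^{-1}(I-\Theta_1\Lambda_2)\\(I+\Theta_2\Lambda_2)^{-1}(I-\Theta_2\Lambda_1)&0\end{pmatrix}.$$
*Moreover,*
$$\det(I-\mathbf M)=\frac{\det(\Theta_1+\Theta_2)\,\det(\Lambda_1+\Lambda_2)}{\det(I+\Theta_1\Lambda_1)\,\det(I+\Theta_2\Lambda_2)}. \tag{10}$$

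*Proof.* Consider an end of $\Sigma_j$ with weight $W$. Let $Z$ vanish off $\Sigma_j$ and satisfy $AZ=0$ at the nodes of $\Sigma_j$ in columns $0,\dots,N$. Put $v=EZ$. Then $v_{N+1}=0$, and (8) holds for $0\le m<N$. Summing (7) against the weights in column $N$ gives
$$(2d+ch^2)v_N=W\big(v_{N-1}+(2d-2)v_N\big). \tag{11}$$
The values $v_{-1},\dots,v_N$ agree with $y_m=v_0\cosh(m\omega)+\partial v_0\sinh(m\omega)/k_h$. Since $h\,\partial y_N=\cosh(\omega)y_N-y_{N-1}$, equation (11) says that $y_N+\xi\,\partial y_N=0$. Substituting the formula for $y_m$ gives
$$v_0+\tau\,\partial v_0=0. \tag{12}$$

Suppose that $Z$ is a null vector of $A_j$, extended by zero, with values $g$ on the columns $0$. Then $(I+\Theta_j\Lambda_j)g=0$, so $g=0$. Lemma 4, (8) and (7) give $Z=0$. Thus $A_j$ is invertible.

For any $U$, let $g^{(j)}\in\mathbb R^2$ contain the values of $\Pi_jU$ on the columns $0$, and set $YU=(g^{(1)},g^{(2)})$. By Lemma 4, $M=XY$ for some matrix $X$.

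From $\Pi_1\chi_1=0$ we get $\Pi_1M=\Pi_1\Pi_2$. The function $Z=\Pi_1\Pi_2U-\Pi_2U$ vanishes off $\Sigma_1$ and satisfies $AZ=0$ on $\Sigma_1\cap\Sigma_2$. If $g'$ contains the values of $\Pi_1MU$ on the columns $0$, then (12) yields
$$(I+\Theta_1\Lambda_1)g'=(I-\Theta_1\Lambda_2)g^{(2)}.$$
The minus sign appears because the two subdomains number the columns in opposite directions. The same argument applies to subdomain 2, so $YM=\mathbf MY$.

The map $Y$ is onto. Indeed, let $U_j$ be any solution from Lemma 4, continued through column $N+1$ and extended by zero. Then $U=\chi_2U_1+\chi_1U_2$ has $\Pi_jU=U_j$. Hence $YX=\mathbf M$, and this matrix has the same nonzero eigenvalues as $XY=M$.

Formula (10) follows by taking determinants in
$$\begin{pmatrix}I+\Theta_1\Lambda_1&0\\0&I+\Theta_2\Lambda_2\end{pmatrix}(I-\mathbf M)=\begin{pmatrix}I&\Theta_1\\-I&\Theta_2\end{pmatrix}\begin{pmatrix}I&-I\\\Lambda_1&\Lambda_2\end{pmatrix}.\qquad∎$$

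In our examples only one weight exceeds one. From now on we assume
$$W_{11}=0,\qquad 0\le W_{21}\le1,\qquad W_{22}\le0, \tag{13}$$
and $W,\xi,\tau$ refer to the remaining end, so that $W=W_{12}$.

**Lemma 5.** *Assume (H) and (13). There is $\eta_0>0$, independent of $h$ and $N$, such that in each of the following cases $A_1$ and $A_2$ are invertible and the stated conclusion holds.*

*(a) If $|\xi|<t$, then $\rho(M)<1$.*

*(b) If $-t-\eta_0<\tau<-t$, then $\det(I-M)<0$, so $M$ has a real eigenvalue greater than one.*

*Proof.* The matrices $\Lambda_j$ have positive diagonals and are strictly diagonally dominant. By (9), an end of weight at most one has its value of $\xi$ in
$$\big(-h/(2d-1),\ h/\cosh\omega\big]\subset(-t,t].$$
The map $\xi\mapsto\tau$ is increasing on $(-t,t]$. Its values there are positive and at most $\tanh(2N\omega)/k_h\le\tanh(k\delta_0)/k$. In particular $\tau_{11}=t$, $\tau_{21}>0$ and $0<\tau_{22}\le t$.

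(a) All four $\tau_{ji}$ are positive and smaller than the reciprocals of the diagonal entries of $\Lambda_1$ and $\Lambda_2$. Hence $\|I-\Theta_j\Lambda_{3-j}\|_\infty<1$ and $\|(I+\Theta_j\Lambda_j)^{-1}\|_\infty\le1$. So $\|\mathbf M\|_\infty<1$.

(b) Write $\Lambda_1^{11},\Lambda_1^{22}$ for the diagonal entries of $\Lambda_1$. Then
$$\det(I+\Theta_1\Lambda_1)=(1+t\Lambda_1^{11})\Big(1+\frac\tau{\tau_*}\Big),\qquad \tau_*=\frac{1+t\Lambda_1^{11}}{\Lambda_1^{22}+t\det\Lambda_1}=\frac{\tanh k(\ell+Nh)}k+O(h). \tag{14}$$
Since $t=\tanh(kNh)/k+O(h^2)$ and $Nh$ is bounded, $\tau_*>t+\eta_0$ for a fixed $\eta_0>0$. So the determinant in (14) is positive. By diagonal dominance, so are $\det(I+\Theta_2\Lambda_2)$ and $\det(\Lambda_1+\Lambda_2)$. However,
$$\det(\Theta_1+\Theta_2)=(t+\tau_{21})(\tau+\tau_{22})<0.$$
Now apply (10). ∎

For fixed $N$ and $W\ne2d/(2d-1)$, formula (9) gives
$$\frac\tau h\to N+\lambda(W),\qquad \lambda(W)=\frac W{2d-(2d-1)W}.$$
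The end therefore acts as a Dirichlet boundary $N+\lambda(W)$ cells beyond the cut. When $\lambda(W)<-2N$, the effective overlap is negative. This inequality says exactly that $W$ lies in
$$J_{d,N}=\Big(\frac{2d}{2d-1},\ \frac{4dN}{(4d-2)N-1}\Big).$$
Our main theorem shows that divergence then occurs without hypothesis (H).

**Theorem 2.** *Let $\mathcal S$ be a smooth closed curve whose tangents at the two cuts are parallel to coordinate axes. Fix $c>0$, $N\ge1$ and a compact set $J\subset J_{d,N}$. There is $\varepsilon>0$ with the following property. Apply to $\mathcal S$ any rotation within $\varepsilon$ of the identity, and take any grid with $h<\varepsilon$. Then, for every decomposition with $N$ layers satisfying (13) and $W\in J$, the matrices $A,A_1,A_2$ are invertible and $M$ has a real eigenvalue greater than one.*

*Proof.* **Step 1: a deformation.** Near each cut, the rotated curve is a graph $x'=G(x_1)$ over the corresponding axis, with column $0$ in $x_1=0$. Let $\psi$ be a fixed smooth cutoff with small support, equal to one near $0$. Replace $G$ by
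$$G-\sigma\psi\,(G-G(0)),\qquad0\le\sigma\le1.$$
These embedded curves lie in a compact smooth family. The crossing points $P$ do not move, and the slopes there are $O(\varepsilon)$. We keep the same rule for assigning nodes by column and transverse position, so the four weights do not change. At $\sigma=1$ hypothesis (H) holds, and Lemma 5(b) gives $\det(I-M)<0$ for small $h$.

**Step 2: invertibility along the deformation.** The matrix $A$ is invertible by Lemma 3(a). We claim that, for small $\varepsilon$, so is its principal submatrix on each set $\Sigma'\in\{\Sigma_1,\Sigma_2,\Sigma_1\cap\Sigma_2\}$.

Otherwise there are null vectors $U$, extended by zero, along a sequence with $\varepsilon\to0$. With $v=EU$ we have $U=\mu Bv$ on $\Sigma'$, so we may normalize $\|v\|_\infty=1$. Then $|v|\ge1/C$ at some point within $Ch$ of a cut. For $\Sigma'=\Sigma_j$ this follows from Lemma 3(b). For the intersection it holds because $v$ is supported near the cuts.

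Rescale by $1/h$ about that cut. The functions $U$ are bounded and the rescaled functions $v$ are uniformly Lipschitz. Along a subsequence, the transverse grid offsets converge, the assignment of nodes is constant, and the curves converge to an axis-parallel line. In the limit we obtain a bounded nonzero function that vanishes off $\Sigma'$ and satisfies (7), with $ch^2=0$, on $\Sigma'$. By (7), not all of its values $v_m$ vanish.

By (8), $v_m$ is affine in $m$ over the columns that meet $\Sigma'$. By (11), this affine function vanishes $N+\lambda(W')$ cells beyond the cut for each end of limiting weight $W'$.

If $\Sigma'=\Sigma_j$, the affine function is bounded on a half-line, so it is constant and hence zero. If $\Sigma'=\Sigma_1\cap\Sigma_2$, it has two zeros, at signed distance $2N+\lambda(W_{1i})+\lambda(W_{2i})$ from each other. This distance is positive at cut 1 and negative at cut 2. So the function is again zero, and the claim follows.

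**Step 3: the sign of the determinant.** Suppose that $MU=U$. Then $Z=\Pi_1U-\Pi_2U$ vanishes off $\Sigma_1\cap\Sigma_2$ and satisfies $AZ=0$ on that set. By Step 2, $Z=0$. Hence $U=\Pi_1U=\Pi_2U$, so $AU=0$ and $U=0$. Thus $\det(I-M)\ne0$ for every $\sigma$.

This determinant is continuous in $\sigma$, although $\Sigma$ changes. To see this, call a node *idle* if it has zero interpolation coefficient at every point of the curve. The matrix column of $A$ at such a node is a multiple of the corresponding unit vector. Hence $A$, $A_j$ and $M$ are block triangular with respect to any set of idle nodes, and the idle diagonal block of $M$ is zero. Deleting idle nodes therefore leaves the nonzero spectrum of $M$ unchanged.

Near a given $\sigma$, we may thus work on the fixed set of nodes within maximum-norm distance $2h$ of the current curve. These nodes stay active, all others stay idle, and the entries of $A$ vary continuously.

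It follows that $\det(I-M)<0$ at $\sigma=0$ as well. ∎

For $d=3$ we define the *four-node partition* as follows. Let $\tilde\Sigma_1$ consist of $\Sigma_1^\circ$ and the four corners of the grid square that contains $P$ in column $0$ of cut 2. Let $\tilde\Sigma_2$ be its complement. Obtain $\Sigma_j$ by moving both ends of $\tilde\Sigma_j$ outward by $N$ columns. This is the result of adding $N$ layers of nearest neighbours as in [13], except possibly at idle nodes near the edge of the tube.

Let $\theta\in[0,1)^2$ be the position of $P$ in its square. Since $\phi(x)+\phi(1-x)=1+x(1-x)/2$ on $[0,1]$,
$$W=\prod_{i=1}^2\Big(1+\frac{\theta_i(1-\theta_i)}2\Big)\in\Big[1,\frac{81}{64}\Big]. \tag{15}$$
The other weights are $W_{11}=0$, $W_{21}=1$ and $W_{22}=1-W$, so (13) holds.

Proportions of grid positions refer to a uniformly distributed translation of the grid, under which $\theta$ is uniform. Write $\theta-(\frac12,\frac12)=\sqrt\varrho\,(\cos\varphi,\sin\varphi)$. The area element is $\frac12\,d\varrho\,d\varphi$, and
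$$W=\frac{81}{64}-\frac9{16}\varrho+\frac{\varrho^2\sin^22\varphi}{16},\qquad \frac12\le-\frac{\partial W}{\partial\varrho}\le\frac9{16}.$$
Also $W\le9/8$ on the boundary of the square. Hence the density $p_W$ of $W$ satisfies
$$p_W\le2\pi\ \text{ everywhere},\qquad p_W\ge\frac{16\pi}9\ \text{ on }\Big(\frac98,\frac{81}{64}\Big). \tag{16}$$

**Corollary 1.** *Let $\mathcal S\subset\mathbb R^3$ be any smooth closed curve, and let $c>0$ and $N\ge1$. There are two cuts and a nonempty open set of rotations of $\mathcal S$ such that, for all small $h$, RAS-CPM with the four-node partition diverges for a proportion at least $\min\{1/3,2/(3N)\}$ of grid positions.*

*Proof.* Since $\int_0^L\gamma'\,ds=0$, there is $\ell$ with $\gamma'(\ell)\perp\gamma'(0)$. Rotate these two tangents onto coordinate axes.

We have $J_{3,N}=(6/5,\,12N/(10N-1))$. By (16), the proportion of positions with $W\in J_{3,N}$ is at least $7\pi/60>1/3$ for $N=1$. For $N\ge2$ the interval lies below $81/64$, and the proportion is at least
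$$\frac{32\pi}{15(10N-1)}>\frac2{3N}.$$
Apply Theorem 2 with a sufficiently large compact $J$. ∎

The critical weight $2d/(2d-1)$ decreases with $d$. In high dimension, even exactly normal cuts can exceed it.

**Corollary 2.** *Let $\mathcal S$ be the unit circle in the $(x_1,x_2)$-plane of $\mathbb R^d$, $d\ge9$, and let $c>0$ and $N\ge1$. For every small $h$ there are a grid and a decomposition with $N$ layers for which RAS-CPM diverges, and in which each of $\tilde\Sigma_1,\tilde\Sigma_2,\Sigma_1,\Sigma_2$ consists of all active nodes whose closest points lie in an arc.*

*Proof.* Take $\gamma(s)=(-\sin s,-\cos s,0,\dots,0)$ and the disjoint arcs $[0,\pi)$ and $[\pi,2\pi)$. Use a grid with $x_1\in h\mathbb Z$ and $x_2\in1-\theta h+h\mathbb Z$, where $0\le\theta\le1/2$. Put three endpoints of the overlapping arcs at distance $(N-\frac12)h$ beyond the cuts. These ends have weight zero.

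Let the first arc end at $\pi+\arctan(Nh/(1-\theta h))$, endpoint included. Near this cut, $s(x)=\pi+\arctan(x_1/x_2)$. So $\Sigma_1$ contains the columns before column $N$, the nodes of column $N$ with $x_2\ge1-\theta h$, and no later nodes. Hence
$$W=1-\phi(1+\theta)=1+\tfrac16\theta(1-\theta)(2-\theta).$$
This equals $1$ at $\theta=0$ and $17/16>2d/(2d-1)$ at $\theta=1/2$. Some $\theta$ therefore gives $W\in J_{d,N}$, and Theorem 2 applies. ∎

## 4 The Effect of the Overlap

In this section $d=3$, hypothesis (H) holds, and we use the four-node partition. By (9),
$$\frac h\xi=\frac{6+ch^2}W-5-\frac{ch^2}2. \tag{17}$$
We first show that, for these curves, the order $1/N$ in Corollary 1 is sharp and persists up to overlaps of fixed width.

**Theorem 3.** *There is $C$ such that, for all small $h$ and all $1\le N\le\delta_0/(2h)$, RAS-CPM diverges for a proportion at least $1/(CN)$ of grid positions. It is well defined and convergent for a proportion at least $1-C/N$.*

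*Proof.* We have $Nh/C\le t\le Nh$, and $k_ht$ is bounded away from one. By Lemma 5(a), convergence can fail only if $|h/\xi|\le h/t\le C/N$. By (16) and (17), this happens for a proportion $O(1/N)$ of positions.

For the lower bound, put $\tau=-\sigma$ in (9). This gives
$$\frac h\xi=-hk_h^2t-\frac{h(1-k_h^2t^2)}{t+\sigma}.$$
As $\sigma$ runs over $(t,t+\eta_0)$, the right side fills an interval with right endpoint $O(h)$ and length
$$\frac{h(1-k_h^2t^2)\,\eta_0}{2t(2t+\eta_0)}\ge\frac1{CN}.$$
By (17), this corresponds to an interval of weights with left endpoint $6/5+O(h)$ and length at least $1/(CN)$. Lemma 5(b) and (16) finish the proof. ∎

Now fix an overlap width $0<\delta\le\delta_0$ and let $N=\lfloor\delta/(2h)\rfloor$. The subdomains tend to the arcs $[-\delta/2,\ell+\delta/2]$ and $[\ell-\delta/2,L+\delta/2]$. This is the setting of [21], where $\rho_{\rm PS}=\rho(\mathbf M_{\rm PS})<1$.

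**Theorem 4.** *Consider any sequence of grids with $h\to0$.*

*(a) If $|W-6/5|/h\to\infty$, then $\rho(M)\to\rho_{\rm PS}$.*

*(b) For every $r>\rho_{\rm PS}$ there is $\alpha\in\mathbb R$ such that $(6/W-5)/h\to\alpha$ implies $\rho(M)\to r$.*

*(c) Let the straight piece through cut 2 lie on the $x_1$-axis. Translate the curve by $(0,a,0)$ and use the cell-centred grids $h(\mathbb Z+\frac12)^3$. For almost every $a$, every $r\in[\rho_{\rm PS},\infty]$ is a limit point of $\rho(M)$ along $h=1/n$, whereas $\rho(M)\to\rho_{\rm PS}$ along $h=2^{-n}$.*

*Proof.* We have $\Lambda_j\to\Lambda_j^0$, and $\tau_{11},\tau_{21},\tau_{22}$ tend to $t_0=\tanh(k\delta/2)/k$. For $y\in\mathcal Y$, the relation $y+t_0y'=0$ at a point says that $y$ vanishes a distance $\delta/2$ further on.

(a) By (17), $\xi\to0$, so $\tau\to t_0$. The limit of $\mathbf M$ represents the continuous PS iteration on $\mathcal Y\times\mathcal Y$, and is therefore similar to $\mathbf M_{\rm PS}$.

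(b) If $(6/W-5)/h\to\alpha$, then $1/\xi\to\alpha$ and
$$\tau\to\tau(\alpha)=\frac{\alpha t_0+1}{\alpha+ct_0}. \tag{18}$$
This replaces the Dirichlet condition at $s=\ell+\delta/2$ by the transmission of $\partial_su+\alpha u$.

Let $\alpha$ increase from $-\infty$ to $-k\coth k(\ell+\delta)$. Then $\tau(\alpha)$ decreases from $t_0$ to $-\tanh(k(\ell+\delta/2))/k$. By (14), the limit matrix $\mathbf M(\alpha)$ is defined and continuous on this open interval. At the left end, its spectral radius tends to $\rho_{\rm PS}$. At the right end, the denominator of (10) tends to zero and the numerator does not, so the spectral radius tends to infinity. The intermediate value theorem gives (b).

(c) Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and let $x_*=\sqrt{7/60}$. For $h=1/n$, formula (15) becomes
$$W=\tfrac65-\tfrac9{16}\big(\|na\|^2-x_*^2\big).$$
By (b), it suffices for the first assertion to show that, for almost every $a$, every real number is a limit point of $n(\|na\|-x_*)$. We use a density argument in the manner of Cassels [6].

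Fix an integer $n_0$ and a bounded open interval $J$ with rational endpoints. Let $G$ be the set of $a$ such that $n(\|na\|-x_*)\notin J$ for all $n\ge n_0$. By [9, Theorem 440], for irrational $a$ and any real $x_*$ there are arbitrarily large $n$ and integers $p$ with $|na-p-x_*|<3/n$.

For such large $n$, the interval $(p+x_*)/n+J/n^2$ misses $G$. It has length $|J|/n^2$ and lies within $C/n^2$ of $a$. So no irrational number is a density point of $G$, and $G$ has measure zero. Taking the countable union over $n_0$ and $J$ proves the first assertion.

For the second, the set of $a\in[0,1]$ with $\big|\|2^na\|-x_*\big|<n2^{-n}$ has measure at most $4n2^{-n}$. These measures are summable. By the Borel–Cantelli lemma, the hypothesis of (a) holds for almost every $a$. ∎

Part (c) shows that a refinement study by halving $h$ will typically confirm the continuous rate. The following example has a fixed grid offset for which every refinement sequence fails.

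**Example.** Take $\ell=2L/3$ and $\delta=\delta_0=L/10$, the proportions of the first experiment in [21]. Let the straight piece through cut 2 lie on the $x_1$-axis, and use the grids
$$h\Big(\mathbb Z^3+\big(0,\ \tfrac12+\sqrt{7/60},\ \tfrac12\big)\Big).$$
Then $W=6/5$ for every $h$. By (18) with $\alpha=0$, the limit iteration has a Neumann condition at the right end of the first subdomain and Dirichlet conditions at the other three ends.

This limit iteration depends continuously on $c$ down to $c=0$, where the errors are affine. At $c=0$ the first subdomain copies the slope of the second. The second, of length $\ell_2=13L/30$, interpolates values of the first at two points a distance $L-\ell_2$ apart, in reversed order. A double step therefore multiplies the slope by
$$-\frac{L-\ell_2}{\ell_2}=-\frac{17}{13}.$$
Hence, for each sufficiently small $c>0$, RAS-CPM diverges for all sufficiently small $h$, with $\rho(M)$ bounded away from one.

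## 5 Conclusion

Convergence of the CPM and of the continuous Schwarz iteration does not imply convergence of algebraic RAS-CPM. With cubic interpolation in $\mathbb R^3$, four misplaced nodes can cause divergence for any fixed number of layers. For curves that are straight and axis-parallel near the cuts, this partition fails for a proportion of grid positions of order $1/N$, or $h/\delta$ for an overlap of width $\delta$. In Theorems 2 and 3 the offending eigenvalue is real and greater than one, so no positive damping parameter restores convergence.

The results do not contradict the continuous theorems of [21]. Nor do they count against RAS as a Krylov preconditioner, since the matrix $M$ of Theorem 1 has rank at most four. We have not treated other interpolation degrees, or local matrices other than $R_jAR_j^T$.

The alignment step of [14, Sect. 3.2] is designed to remove ragged interfaces such as the four-node one. Corollary 1 gives a reason to use such a step with Dirichlet transmission conditions, while Corollary 2 shows that exact alignment is not sufficient for $d\ge9$. Whether exactly aligned subdomains can fail in two or three dimensions is left open.
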